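# Tight Scanning Bounds for Maximum Inner Product Search on Sorted Gaussian Projections

Claude

*Autonomous unpublished manuscript*

**SUMMARY** AdaLSH solves maximum inner product search (MIPS) with probability $1-\delta$ by extending windows in $m$ sorted projection lists for each of $n$ norm rings. We ask how many list entries such a guarantee forces an algorithm to read. For exact search, we determine the worst-case expected cost over inputs with prescribed norms and inner products, up to a factor depending only on $\delta\le 1/2$ and an additive $O(nm)$. We assume large $m$, dimension $\Omega(\log^3 m)$, rings of relative width at most $1/\ln m$, a positive maximum, and angles to the query in $(0^\circ,120^\circ]$. The lower bound covers all adaptive window strategies. It also holds, with a loss of at most $O(\log m)$, for arbitrary data-independent projection directions. When one of $N\ge m^2$ unit vectors has a fixed cosine $\rho\in(0,1)$ with the query and the others are orthogonal to it, nothing is lost. The optimum is then $\Theta(N(\sqrt{\ln m}/m)^{\rho})$, whereas exact AdaLSH reads $\Omega(mN)$ entries.

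***key words:*** *maximum inner product search, query-aware hashing, random projection, lower bound*

## 1. Introduction and Related Work

In MIPS, we store a set $D\subset\mathbb R^d$ of $N$ objects and must return, for a query $q$, an object whose inner product with $q$ is largest. A widely used index projects the objects onto $m$ random lines and keeps them sorted along each line. QALSH [2], which builds on collision counting [3], searches such lists through windows centered at the query. H2-ALSH [4] applies it to rings of objects with similar norms. AdaLSH, due to Lu and Kudo [1], normalizes the objects in each ring and extends its windows until the answer is correct with probability $1-\delta$, even for exact search.

The theorem of [1] concerns correctness only. It leaves open how much of the index must be read, and whether other windows or directions would do better. The earlier work closest to this question is of two kinds.

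(1) *Analyses of particular search rules.* The query bound of QALSH allows order $N\log N$ entries to be read. Pham's CEOs [5] obtains sublinear bounds, under a gap condition, by using the directions on which the query has an extreme projection. PUFFINN [6] and confirmation sampling [7] solve exact search with a probability guarantee on LSH forests. They are compared with the best parameter setting of a given search procedure, rather than with all algorithms.

(2) *Optimality in other models.* The threshold algorithm [8] is instance optimal when the score is a monotone function of the list values. Projection lists give only statistical evidence about the score. Lower bounds are also known for hash families [9], [10] and for list-of-points structures [11]. In the latter model, a planted object of cosine $\rho$ can be found in time $N^{1-\rho^2+o(1)}$ with nearly linear space [11]. Bounds for that model therefore cannot show that polylogarithmically many sorted projections need nearly linear time.

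This paper gives matching bounds for sorted projections. Let $\|q\|=1$, $I(o)=\langle o,q\rangle$ and $I^*=\max_o I(o)>0$. When each ring contains a single norm, our cost function is

$$
\sum_{o:\ \|o\|>I^*}\sqrt{\frac{\|o\|-I^*}{\|o\|-I(o)}}\left(\frac{\sqrt{\ln m}}{m}\right)^{\frac{I^*-I(o)}{\|o\|+I(o)}} .
$$

Under the assumptions in the summary, we prove the following for exact search.

1. On Gaussian lists, every correct algorithm must see, up to a constant factor, this many distinct objects on a random input with the given norms and inner products (Theorem 1).
2. Other data-independent directions save at most a factor $O(\log m)$ in probes. They save only a constant factor on terms whose exponent is bounded away from zero (Theorem 1).
3. One algorithm on the unchanged AdaLSH index attains the bound for fixed $\delta$, apart from $O(nm)$ probes, without knowing the inner products in advance (Theorem 2).

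Table 1 shows a special case.

**Table 1** Cost for $N\ge m^2$ unit vectors, one with cosine $\rho$ and the others orthogonal to $q$ ($\rho,\delta$ fixed; see Sect. 5)

| Method | Expected probes |
|---|---|
| AdaLSH [1], exact search | $\Omega(mN)$ |
| Scanning the most extreme list, as in basic CEOs [5] | $Nm^{-\rho^2+o(1)}$ |
| Algorithm 1 | $O(N(\sqrt{\ln m}/m)^\rho)$ |
| Any correct window algorithm, any data-independent directions | $\Omega(N(\sqrt{\ln m}/m)^\rho)$ |

Several ingredients are borrowed. Altering one unseen object is a standard adversary argument [8], and combining it with a likelihood ratio is standard for bandits [12]. Our windows combine those of [1] with the spherical caps of locality-sensitive filters [11], [13], [14], whose collision exponents are known (see also [15]). A search level shared by all rings comes from [1], and merging projection lists by a heap appears in [16]. The new results are the lower bound and the constant-factor match between the two sides.

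## 2. Preliminaries

### 2.1 Notations and Problem Setting

Objects are nonzero. We write $\tilde o=o/\|o\|$ and $r(o)=\langle\tilde o,q\rangle$, and let $o^*$ attain $I^*$. For $0<c\le1$, a *$c$-MIP object* is one with $I(o)\ge cI^*$.

The rings $S_1,\dots,S_n$ partition $D$ by intervals of norms. The largest norm in $S_i$ is $u_i$, and $u(o)=u_i$ for $o\in S_i$. For nonzero directions $a_1,\dots,a_m$, list $(i,j)$ holds $S_i$ sorted by the *key* $\langle a_j,\tilde o\rangle$, with ties broken by identifiers.

A *window algorithm* draws its directions from any distribution independent of $D$ and $q$. At query time it knows the directions, $q$, and all $u_i$ and $|S_i|$. It accesses $D$ through *probes*. A probe names a list, an interval in the order of that list, and one end of the interval. It returns the entry of the interval nearest to that end, together with the whole object, or reports that the interval is empty. A B$^+$-tree lookup and a cursor step are both probes.

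Probes may be adaptive and randomized, and all other computation is free. An object returned by a probe is *seen*, and the output must be a seen object. We denote the number of probes by $P$ and the number of distinct seen objects by $T$, so $T\le P$. The algorithm is *$(c,\delta)$-correct* if, on every input with $I^*>0$, it outputs a $c$-MIP object with probability at least $1-\delta$.

The *profile* of an input consists of its ring partition and the pairs $(\|o\|,r(o))$. **All cost bounds below concern profiles with $I^*>0$ and $-1/2\le r(o)<1$ for every $o$.**

For $-1/2\le r<1$ and $0<\rho<1$, put

$$
\mu=\frac{\sqrt{\ln m}}{m},\qquad s=\sqrt{\frac{1-\rho}{1-r}},\qquad \gamma=\frac{\rho-r}{1+r},
$$

$$
\psi(r,\rho)=\begin{cases}s\,\mu^{\gamma},& r<\rho,\\ 1,& r\ge\rho,\end{cases}
\qquad
\psi^\circ(r,\rho)=\max\Big\{\gamma,\frac1{\ln m}\Big\}\,\psi(r,\rho). \tag{1}
$$

Both functions are defined to be $0$ for $\rho\ge1$. Note that $0<\gamma\le3$ when $r<\rho<1$. For a level $\tau>0$, let

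$$
\Psi(\tau)=\sum_{o\in D}\psi\Big(r(o),\frac{\tau}{u(o)}\Big),\qquad
\Psi^\circ(\tau)=\sum_{o\in D}\psi^\circ\Big(r(o),\frac{\tau}{u(o)}\Big). \tag{2}
$$

Both are right-continuous in $\tau$, and $\Psi^\circ\ge\Psi/\ln m$. The sum in Sect. 1 is $\Psi(I^*)$.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. For a standard normal $Z$, let $Q(y)=\Pr(Z\ge y)$ and $F(y)=\Pr(|Z|\le y)$. Finally, $z_j=\langle a_j,q\rangle$.

### 2.2 Brief Review of AdaLSH

AdaLSH takes independent directions $a_j\sim N(0,I_d)$. In ring $S_i$ it reads every entry with key in $[z_j-w_i,z_j+w_i]$, for all $j$, while $w_i$ grows. It computes the inner product of each object met at least $m/2$ times and keeps the best value $\hat I$. For $c=1$, a ring is closed only if $u_i<\hat I$ or

$$
w_i\ge\sqrt{2(1-\hat I/u_i)}\;F^{-1}(p_0),
$$

where $p_0>1/2$ depends on $m$ and $\delta$.

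**Proposition 1.** For $c=1$, the expected number of entries read by AdaLSH is at least

$$
\frac m2\sum_{o:\ u(o)>I^*}\min\left\{1,\sqrt{\frac{1-I^*/u(o)}{1-r(o)}}\right\}\ \ge\ \frac m2\,\Psi(I^*).
$$

*Proof.* Let $\rho=I^*/u_i<1$. Since $\hat I\le I^*$, the final $w_i$ is at least $\sqrt{2(1-\rho)}F^{-1}(1/2)$. The key of an object with cosine $r$ differs from $z_j$ by an $N(0,2(1-r))$ variable. It therefore lies in this window with probability $F(sF^{-1}(1/2))$. By concavity of $F$, this is at least $\min\{1,s\}/2$. ∎

## 3. The Lower Bound

Throughout this section, $m$ exceeds a sufficiently large absolute constant $m_0$, and $d\ge900\ln^2m$.

### 3.1 The Overview

Given a profile, its *random input* is generated as follows. The query $q$ is uniform on the unit sphere, and

$$
\tilde o=r(o)\,q+\sqrt{1-r(o)^2}\;\xi_o .
$$

Given $q$, the *residuals* $\xi_o$ are independent uniform unit vectors in $q^\perp$.

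An unseen object could have been replaced by a better answer without the algorithm noticing. The scanned intervals must therefore be likely to contain a key of such a replacement. We bound the likelihood ratio between the keys of the replacement and those of the original, and conclude that the intervals also catch the original fairly often.

For nearly orthogonal directions, a second moment bound completes the argument. For general directions, different lists may catch the same objects, and the algorithm may use what it has seen to choose large empty intervals. We handle this by charging each probe for the gap between keys that it crosses.

### 3.2 Basics

Rescaling a direction does not affect the order of its lists, so in this section we take $\|a_j\|=\sqrt d$.

**Lemma 1.** Let $d'\in\{d-1,d\}$ and $k\in\{1,2\}$. Let $g$ be the density of $k$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^{d'}$. Then $g(y)\lesssim e^{-\|y\|^2/2}$ for all $y$, and $g(y)\gtrsim e^{-\|y\|^2/2}$ when $\|y\|^4\le d$.

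*Proof.* On its support $\|y\|^2<d$,

$$
g(y)=\frac{\Gamma(d'/2)}{\Gamma((d'-k)/2)\,(\pi d)^{k/2}}\Big(1-\frac{\|y\|^2}{d}\Big)^{(d'-k-2)/2}.
$$

The leading factor is $\asymp1$, and the exponent lies between $(d-5)/2$ and $d/2$. Use $\ln(1-v)\le-v$ for the upper bound, and $\ln(1-v)\ge-v-v^2$ for $0\le v\le1/2$ for the lower bound. ∎

Fix the directions. Almost surely none is parallel to $q$. Let $b_j$ be the unit vector along the projection of $a_j$ onto $q^\perp$. An object with cosine $r$ and residual $\xi$ has $j$th key

$$
x=rz_j+\sqrt{(1-r^2)(1-z_j^2/d)}\;y_j,\qquad y_j=\sqrt d\,\langle b_j,\xi\rangle. \tag{3}
$$

Given $q$, this key has a density $f_{j,r}$, which depends on $q$ only through $z_j$. Define

$$
U_r=\frac{x+z_j}{\sqrt{2(1+r)}},\qquad V_r=\frac{x-z_j}{\sqrt{2(1-r)}} .
$$

Expanding the squares gives

$$
U_r^2+V_r^2=z_j^2+\frac{(x-rz_j)^2}{1-r^2}. \tag{4}
$$

Before conditioning on $q$, the vectors $(\tilde o\pm q)/\sqrt{2(1\pm r)}$ form a uniformly random orthonormal pair, and $U_r,V_r$ are their inner products with $a_j$. The map $(z_j,x)\mapsto(U_r,V_r)$ has Jacobian $(1-r^2)^{-1/2}$. Hence

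$$
f_{j,r}(x)=\frac{g_2(U_r,V_r)}{\sqrt{1-r^2}\;g_1(z_j)}, \tag{5}
$$

where $g_k$ is the density of Lemma 1 with $d'=d$.

### 3.3 Fundamental Relationships

Fix a ring $S$ and an object $o\in S$. In this subsection, list $j$ means the $j$th list of $S$.

**The reference run.** Run the algorithm with the entries of $o$ deleted, but with the original values of $u_i$ and $|S_i|$. We halt this run if its behavior becomes undefined, and we allow it to be infinite. It is determined by the directions, $q$, the algorithm's coins and the objects other than $o$. We denote these data by $\mathcal F_o$.

A probe *sweeps* the open interval of keys between its starting end and the returned key. If it returns nothing, it sweeps the interior of its whole key interval. A swept interval contains no key present in the list. Let $W_j^o$ be the union of the intervals swept in list $j$ by the reference run.

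Now reinsert $o$, or insert in its place an object of norm $u(o)$, cosine in $(0,1)$ and independent uniform residual. Neither choice changes $u_i$ or $|S_i|$. Almost surely, no key of the inserted object is an endpoint of a swept interval. By induction on the probes, the new run agrees with the reference run until a probe sweeps one of these keys, and that probe returns the object. Thus:

> **(R)** The inserted object is seen if and only if its $j$th key lies in $W_j^o$ for some $j$. If it is not seen, the two runs coincide.

**Gaps.** Let $M_j$ be the measure with density $\sum_{v\in S}f_{j,r(v)}$. Let $G_j^o(x)$ be the $M_j$-measure of the largest open interval around $x$ that contains no $j$th key of $S\setminus\{o\}$. We set it to $0$ if $x$ is such a key. For an open interval $J$ free of these keys,

$$
G_j^o(x)\ge M_j(J)\qquad(x\in J). \tag{6}
$$

Fix the directions, $q$ and $x$. If $G_j^o(x)>L$, then the shortest interval of $M_j$-measure $L/2$ on one of the two sides of $x$ exists and is free of these keys. The objects are independent, and $o$ contributes at most $1$ to the measure of that interval. Therefore

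$$
\Pr\big(G_j^o(x)>L\big)\le2e^{1-L/2}. \tag{7}
$$

**Good keys.** Fix $\rho\in(0,1)$. A *target* is an object with cosine $\rho$ whose residual, given $\mathcal F_o$, is uniform. Let $K\ge1$ be an absolute constant chosen below, and define $t>0$ by

$$
e^{-t^2/2}=\mu/K .
$$

For $m\ge m_0$ we have $\ln m\le t^2\le3\ln m$. We call $x$ *good* for list $j$ if

$$
U_\rho^2+G_j^o(x)/4\le t^2\quad\text{and}\quad V_\rho^2\le t^2. \tag{8}
$$

The set of good keys is determined by $\mathcal F_o$.

**Lemma 2.** For a suitable $K$, the following hold.

(i) With probability at least $7/8$, all $m$ keys of a target are good.

(ii) If $x$ is good for list $j$ and $-1/2\le r<\rho$, then

$$
f_{j,r}(x)\gtrsim\psi(r,\rho)f_{j,\rho}(x),\qquad
\frac{f_{j,r}(x)}{1+G_j^o(x)}\gtrsim\psi^\circ(r,\rho)f_{j,\rho}(x).
$$

*Proof.* (i) Fix the directions and $j$. At the target's key, each of $U_\rho,V_\rho$ has density $g_1$. By Lemma 1, each exceeds $t$ in absolute value with probability $\lesssim e^{-t^2/2}/t$.

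Given $q$ and the target, (7) applies at the target's key. Hence the probability that $|U_\rho|\le t$ and $G_j^o>4(t^2-U_\rho^2)$ is

$$
\lesssim\int_{-t}^{t}e^{-y^2/2}e^{-2(t^2-y^2)}dy
\le e^{-t^2/2}\int_{-t}^te^{-t(t-|y|)}dy
\le\frac{2e^{-t^2/2}}{t}.
$$

These implied constants do not depend on $K$, and $e^{-t^2/2}/t\le1/(Km)$. A union bound over $j$ proves (i) for large enough $K$.

(ii) Write $G=G_j^o(x)$. We have $U_r^2=(1+\gamma)U_\rho^2$ and $V_r^2=s^2V_\rho^2$, with $\gamma\le3$ and $s<1$. Thus

$$
U_r^2+V_r^2\le5t^2. \tag{9}
$$

Since $(5t^2)^2\le d$, Lemma 1 and (5) give

$$
\frac{f_{j,r}(x)}{f_{j,\rho}(x)}
\gtrsim\sqrt{\frac{1-\rho^2}{1-r^2}}\;e^{-\gamma U_\rho^2/2+(1-s^2)V_\rho^2/2}
\ge s\,e^{-\gamma U_\rho^2/2}.
$$

By (8), the right side is at least $s(\mu/K)^\gamma e^{\gamma G/8}\gtrsim\psi(r,\rho)e^{\gamma G/8}$. This proves the first inequality.

For the second, $e^{\gamma G/8}\ge1+\gamma G/8\ge(\gamma/8)(1+G)$, and also $G\le4t^2\le12\ln m$. Hence $e^{\gamma G/8}/(1+G)\gtrsim\max\{\gamma,1/\ln m\}$. ∎

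We call the directions *incoherent* if the cosine between any two of them is at most $1/\ln m$ in absolute value.

**Lemma 3.** Suppose that $r=r(o)<\rho$, and condition on a value of $\mathcal F_o$ with incoherent directions. For each $j$, let $A_j$ be a measurable set of good keys, and let $E_j$ be the event that the $j$th key of $o$ lies in $A_j$. Then

$$
\Pr\Big(\bigcup_jE_j\Big)\gtrsim\min\Big\{1,\sum_j\Pr(E_j)\Big\}.
$$

*Proof.* Discard the empty sets $A_j$. For the others, (4) and (8) give $z_j^2\le2t^2\le d/2$. On $E_j$, Eqs. (3), (4) and (9) give $y_j^2\le10t^2$. For $j\ne k$, the number $\beta=\langle b_j,b_k\rangle$ satisfies

$$
|\beta|=\frac{|\langle a_j,a_k\rangle-z_jz_k|}{\sqrt{(d-z_j^2)(d-z_k^2)}}
\le2\Big(\frac1{\ln m}+\frac{2t^2}{d}\Big)\le\frac4{\ln m}\le\frac12 .
$$

Apply Lemma 1 in $q^\perp$, using an orthonormal basis of the span of $b_j,b_k$. The joint density of $(y_j,y_k)$ is

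$$
\lesssim\exp\Big(-\frac{y_j^2-2\beta y_jy_k+y_k^2}{2(1-\beta^2)}\Big)
\le\exp\Big(-\frac{(1-|\beta|)(y_j^2+y_k^2)}2\Big).
$$

On $E_j\cap E_k$ we have $|\beta|(y_j^2+y_k^2)\lesssim1$ and $y_j^4,y_k^4\le(10t^2)^2\le d$. By the lower bound in Lemma 1, the joint density there is at most a constant times the product of the marginals. So $\Pr(E_j\cap E_k)\le C\Pr(E_j)\Pr(E_k)$.

Put $B=\sum_j\Pr(E_j)$. If $B>0$, the second moment inequality gives $\Pr(\bigcup_jE_j)\ge B^2/(B+CB^2)\gtrsim\min\{1,B\}$. ∎

### 3.4 Performance Analysis

**Theorem 1.** Let $m\ge m_0$, $d\ge900\ln^2m$, $0<c\le1$ and $\delta\le1/2$. For every profile as in Sect. 2.1, every $(c,\delta)$-correct window algorithm satisfies the following on the random input.

(a) $\mathbb E P\gtrsim\Psi^\circ(I^*/c)$.

(b) If its directions are incoherent with probability at least $7/8$, then $\mathbb ET\gtrsim\Psi(I^*/c)$. Independent Gaussian directions meet this condition when $d\ge6\ln^3m$.

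(c) If $o^*$ is the only $c$-MIP object and $S$ is its ring, then

$$
\mathbb EP\gtrsim\sum_{v\in S:\ r(v)<r(o^*)}\psi^\circ\big(r(v),r(o^*)\big).
$$

*Proof.* By right-continuity, it suffices to prove (a) and (b) at each level $\tau>I^*/c$. If one object is replaced by an object with inner product at least $\tau$, the replacement is the only $c$-MIP object. It must then be seen with probability at least $1/2$.

Consider an object $o$, and put $r=r(o)$ and $\rho=\tau/u(o)$. If $\rho\ge1$, it contributes nothing to (2).

If $\rho<1$ and $r\ge\rho$, stretch $o$ to norm $u(o)$. Its inner product becomes at least $\tau$, and its keys do not change. The two runs agree until $o$ is seen, so $o$ is seen with probability at least $1/2$ in the original input too. The total contribution of these objects to either sum in (2) is therefore $\lesssim\mathbb ET\le\mathbb EP$.

Let $D'$ be the set of remaining objects, those with $r<\rho<1$. For $o\in D'$, let $A_j$ be the set of good keys in $W_j^o$, and put

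$$
H_o=\sum_j\int_{A_j}f_{j,\rho}(x)\,dx .
$$

Replace $o$ by a target of norm $u(o)$, whose inner product is $\tau$. By correctness and Lemma 2(i), with probability at least $3/8$ the target is seen and all its keys are good. By (R) and a union bound, the probability of this event given $\mathcal F_o$ is at most $\min\{1,H_o\}$. Hence

$$
\mathbb E\min\{1,H_o\}\ge3/8. \tag{10}
$$

*(b)* Suppose the directions are incoherent. By (R), Lemma 3 and Lemma 2(ii),

$$
\Pr(o\text{ is seen}\mid\mathcal F_o)\gtrsim\min\{1,\psi(r,\rho)H_o\}\ge\psi(r,\rho)\min\{1,H_o\}.
$$

Restricting (10) to incoherent directions loses at most $1/8$. So $o$ is seen with probability $\gtrsim\psi(r,\rho)$, and we sum over $D'$.

The cosine between two independent Gaussian directions exceeds $1/\ln m$ in absolute value with probability at most $2e^{-d/(2\ln^2m)}$. For $d\ge6\ln^3m$, a union bound shows that incoherence fails with probability at most $1/m$.

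*(a)* For $o\in D'$, define

$$
Y_o=\sum_j\int_{W_j^o}\frac{f_{j,r(o)}(x)}{1+G_j^o(x)}\,dx .
$$

Lemma 2(ii) gives $Y_o\gtrsim\psi^\circ(r,\rho)H_o$. Since $\psi^\circ\le3$, (10) yields

$$
\mathbb E\min\{1,Y_o\}\gtrsim\psi^\circ(r,\rho). \tag{11}
$$

Now consider the actual run, and a probe that sweeps an interval $J$ in list $j$ of a ring $S$. This interval contains no key of $S$. By (6),

$$
\sum_{o\in S}\int_J\frac{f_{j,r(o)}(x)}{1+G_j^o(x)}\,dx\le\frac{M_j(J)}{1+M_j(J)}<1. \tag{12}
$$

If $o$ is unseen, its reference run is the actual run, by (R). Summing (12) over the probes thus shows that the values $Y_o$ of the unseen objects total at most $P$. At most $P$ objects are seen, so

$$
\sum_{o\in D'}\min\{1,Y_o\}\le2P .
$$

Taking expectations and using (11) proves (a).

*(c)* Let $\Sigma$ be the sum in the statement, and assume $\Sigma>0$. Apply Sect. 3.3 with $o=o^*$ and $\rho=r(o^*)$, so that $o^*$ is itself a target. Summing Lemma 2(ii) over $v$ shows that, at every good key $x$,

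$$
\Sigma\,f_{j,\rho}(x)\le C\,\frac{\sum_{v\in S}f_{j,r(v)}(x)}{1+G_j^{o^*}(x)}
$$

for an absolute constant $C$. By (6), the right side integrates to at most $C$ over any interval swept by the reference run.

The actual run follows the reference run until $o^*$ is seen. Together with Lemma 2(i), this shows that $o^*$ is seen within $L$ probes with probability at most $1/8+CL/\Sigma$. For $L=\lfloor\Sigma/(8C)\rfloor$, this is at most $1/4$. Since $o^*$ must be seen with probability at least $1/2$, we have $P>\Sigma/(8C)$ with probability at least $1/4$. ∎

## 4. A Matching Query Phase

We return to the index of AdaLSH, with independent directions $a_j\sim N(0,I_d)$. In this section $d$ is arbitrary, $0<\delta\le1/2$, and $m\ge\max\{8,4\ln(1/\delta)\}$. We call the rings *thin* if

$$
\|o\|\ge(1-1/\ln m)\,u(o)\quad\text{for all }o .
$$

For example, a ratio of $0.98$ between consecutive radii suffices for all $m\le e^{50}$.

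### 4.1 The Windows

The likelihood ratio in Lemma 2 indicates where to search. A key $x$ is strong evidence for a good answer when $x-z_j$ is small and $x+z_j$ is large. AdaLSH uses only the first condition.

For $k=0,1,2,\dots$, put $\Lambda_k=2^{k+1}\ln(1/\delta)>1$. If $\Lambda_k\le m/2$, define $\alpha_k\ge0$ by $Q(\alpha_k)=\Lambda_k/m$. Otherwise put $\alpha_k=-\infty$. Note that $\alpha_0\ge0$. For $0<\rho\le1$, define the window

$$
J_{k,j}(\rho)=\Big\{x:\ |x-z_j|\le2^k\sqrt{2(1-\rho)},\ \ x+z_j\ge\alpha_k\sqrt{2(1+\rho)}\Big\}. \tag{13}
$$

This is a compact interval, possibly empty, and it grows as $\rho$ decreases.

The *$k$-level* of an entry with key $x$ in list $(i,j)$ is the largest $\tau\in(0,u_i]$ such that $x\in J_{k,j}(\tau/u_i)$, if there is one. Let $X_k$ be the number of entries with $k$-level at least $I^*$.

**Lemma 4.** (i) On any input with $I^*>0$, the probability that $o^*$ has no entry of $0$-level at least $I^*$ is at most $\delta$. The probability that it has no entry of $k$-level at least $I^*$ in $m-1$ prescribed lists of its ring is at most $\exp(-2^{k-1})$.

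(ii) If the rings are thin, then $\mathbb EX_k\lesssim2^{5k}\ln^4(1/\delta)\,\Psi(I^*)$.

*Proof.* For an object with cosine $r$, the variables $x+z_j$ and $x-z_j$ are independent centered Gaussians with variances $2(1+r)$ and $2(1-r)$. Different values of $j$ are independent.

(i) Put $\rho=I^*/u(o^*)$. Since $r(o^*)\ge\rho$, each key of $o^*$ lies in $J_{k,j}(\rho)$ with probability at least $Q(\alpha_k)F(2^k)$.

If $\alpha_k\ge0$, this is at least $0.68\Lambda_k/m$. For $k=0$, all $m$ lists then miss with probability at most $e^{-0.68\Lambda_0}\le\delta$. For general $k$, the $m-1$ lists miss with probability at most $e^{-0.68\Lambda_k(m-1)/m}\le\exp(-2^{k-1})$.

If $\alpha_k=-\infty$, a single list misses with probability at most $1-F(2^k)\le\exp(-4^k/2)$, which suffices.

(ii) Put $\rho=I^*/u(o)$. Objects with $\rho\ge1$ almost surely contribute nothing, because $r(o)<1$. For $\rho<1$, the expected contribution of $o$ is

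$$
m\,Q\big(\alpha_k\sqrt{1+\gamma}\big)\,F(2^ks). \tag{14}
$$

If $r\ge\rho$, thinness gives $\rho\ge I(o)/u(o)\ge r(1-1/\ln m)$. Thus $-1/\ln m\le\gamma\le3$ in all cases. We claim that

$$
m\,Q\big(\alpha_k\sqrt{1+\gamma}\big)\lesssim\Lambda_k^4\,\mu^{\max\{\gamma,0\}}. \tag{15}
$$

If $\alpha_k=-\infty$, this follows from $m<2\Lambda_k$ and $m\mu\ge1$.

Otherwise we use the standard estimate $Q(y)\asymp e^{-y^2/2}/(1+y)$ for $y\ge0$. It bounds the left side of (15) by a constant times $\Lambda_ke^{-\gamma\alpha_k^2/2}$. From $Q(\alpha_k)\ge1/m$ we get $\alpha_k^2\le2\ln m$, which settles the case $\gamma\le0$. The same estimate gives $e^{-\alpha_k^2/2}\lesssim(1+\alpha_k)\Lambda_k/m\lesssim\Lambda_k\mu$, which settles $0<\gamma\le3$.

Finally, $F(2^ks)\le2^k\min\{1,s\}$. Hence (14) is $\lesssim2^k\Lambda_k^4\,\psi(r,\rho)$, and we sum over $o$. ∎

### 4.2 Searching Process

*Scanner $k$* enumerates entries in non-increasing order of $k$-level. In each list it takes a point common to all nonempty windows (13), and starts one cursor leftward and one rightward from that point. Lists with no nonempty window are skipped. Because the windows are nested intervals, levels do not increase along a cursor.

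After at most $2nm$ initial probes, the scanner holds the current entries of its cursors in a heap ordered by level. Each later probe removes the top entry and advances its cursor. A cursor is dropped when it leaves its list or reaches an entry without a level. After at most $2nm+X_k$ probes, all entries of $k$-level at least $I^*$ have been removed.

Scanner $0$ alone gives correctness. However, when it misses $o^*$ at level $I^*$, it may continue for a long time. The other scanners run at geometrically decreasing rates and keep the expected cost of this event small.

**Algorithm 1: Query phase with the windows (13)**

**Input:** $q$, $c$, $\delta$ and the sorted lists. **Output:** an object $\hat o$.

1. Set $\hat I\leftarrow-\infty$.
2. For $\ell=1,2,3,\dots$, do the following.
   - Let $2^k$ be the largest power of two dividing $\ell$. Let scanner $k$ make its next probe, if it has one left.
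   - If the probe returns an object $o$ with $I(o)>\hat I$, set $\hat o\leftarrow o$ and $\hat I\leftarrow I(o)$.
   - If scanner $0$ has finished its initial probes, and its heap is empty or its top level $\tau$ satisfies $c\tau\le\hat I$, return $\hat o$.

### 4.3 Performance Analysis

**Theorem 2.** Let $0<c\le1$, $0<\delta\le1/2$ and $m\ge\max\{8,4\ln(1/\delta)\}$. Algorithm 1 is $(c,\delta)$-correct. On every input with thin rings and a profile as in Sect. 2.1,

$$
\mathbb EP\lesssim nm+\ln^4(1/\delta)\,\Psi(I^*).
$$

*Proof.* With probability at least $1-\delta$, the object $o^*$ has an entry of $0$-level at least $I^*$. Suppose that this happens. If $o^*$ has been seen at termination, then $\hat I=I^*$. Otherwise that entry has not been removed, so the top level of scanner $0$ is some $\tau\ge I^*$. Then $\hat I\ge c\tau\ge cI^*$. This proves correctness.

Let $\kappa$ be the least $k$ for which $o^*$ has an entry of $k$-level at least $I^*$. It is almost surely finite by Lemma 4(i). The algorithm has stopped by the time scanners $0$ and $\kappa$ have both removed all their entries of level at least $I^*$. Scanner $k$ has one turn in every $2^{k+1}$ steps, so

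$$
P\le\sum_{k\ge0}2^{k+1}(2nm+X_k)\,\mathbf 1[\kappa\ge k].
$$

Let $k\ge1$. Whether an entry of list $(i,j)$ is counted in $X_k$ depends only on $a_j$. The event $\kappa\ge k$ implies that $o^*$ has no entry of $(k-1)$-level at least $I^*$ for any of the other $m-1$ directions. This latter event is independent of $a_j$, and has probability at most $\exp(-2^{k-2})$. Summing over the entries gives

$$
\mathbb E\big[(2nm+X_k)\mathbf 1[\kappa\ge k]\big]\le\exp(-2^{k-2})\,(2nm+\mathbb EX_k).
$$

Lemma 4(ii) and the convergence of $\sum_k2^{6k}\exp(-2^{k-2})$ finish the proof. ∎

## 5. The Comparison Study

For a profile, let OPT be the infimum, over $(1,\delta)$-correct window algorithms with independent Gaussian directions, of the worst-case expected number of probes on inputs with that profile. The competing algorithm may be designed for this one profile. Theorems 1 and 2 give the following.

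**Corollary 1.** Fix $0<\delta\le1/2$. Let $m$ be sufficiently large and $d\ge\max\{900\ln^2m,\,6\ln^3m\}$. For every profile as in Sect. 2.1 with thin rings,

$$
\mathrm{OPT}+nm=\Theta\big(\Psi(I^*)+nm\big),
$$

with constants depending only on $\delta$. Algorithm 1 attains this bound for all these profiles at once. Allowing arbitrary data-independent directions reduces the left side by at most a factor $O(\log m)$.

By Proposition 1, exact AdaLSH is therefore a factor $\Omega(m)$ from optimal on every such profile with $\Psi(I^*)\ge nm$.

The authors of [1] observe that their method is weakest on homocentric data, where all norms are nearly equal. For a basic profile of this kind, we obtain the optimum for every approximation ratio and over all data-independent directions.

**Corollary 2.** Fix $\rho\in(0,1)$, $0<\delta\le1/2$ and $0<c\le1$. Let $m$ be sufficiently large, $d\ge900\ln^2m$ and $N\ge m^2$. Consider inputs with $N$ unit vectors in one ring, one with cosine $\rho$ and the others with cosine $0$. The optimal worst-case expected number of probes over all $(c,\delta)$-correct window algorithms is

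$$
\Theta\Big(N\big(\sqrt{\ln m}/m\big)^{\rho}\Big),
$$

with constants depending only on $\rho$ and $\delta$.

*Proof.* Here $\Psi(I^*)=1+(N-1)\sqrt{1-\rho}\,\mu^\rho$ and $nm=m\le N\mu^\rho$, so Theorem 2 gives the upper bound. The planted object is the only $c$-MIP object, and $\gamma=\rho$ for all the others. Theorem 1(c) gives the lower bound. ∎

On these inputs, Proposition 1 shows that exact AdaLSH exceeds the optimum by a factor $m^{1+\rho-o(1)}$. Corollary 2 also limits any improvement: with polylogarithmically many lists, the cost remains $N/\mathrm{polylog}\,N$.

For the CEOs row of Table 1, the largest $z_j$ is $(1+o(1))\sqrt{2\ln m}$ in probability, and the key of $o^*$ in that list is $\rho z_j+O(1)$ in probability. The other keys are standard normal. A scan from the top that reaches $o^*$ with constant probability thus passes $Nm^{-\rho^2+o(1)}$ entries. This exceeds the optimum by a power of $m$.

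## 6. Conclusion

Under the assumptions of Corollary 1, the scanning cost of exact MIPS on the AdaLSH index is given by the explicit sum $\Psi(I^*)$, up to constants and an additive $O(nm)$. The optimum is reached by adding one inequality to the query-centered window. No data-independent choice of directions improves it by more than a logarithmic factor.

The results have limits. They do not cover directions learned from the data, compound hash keys or range counting, and so they are not lower bounds for all MIPS data structures. They measure list accesses, and the collision test of AdaLSH may compute fewer exact inner products than Algorithm 1. The constants are large, and we make no claim about running times for small $m$. The optimal dependence on $\delta$ remains open. So does the case $c<1$ for general profiles, where our bounds for Gaussian lists are $\Psi(I^*/c)$ from below and $\Psi(I^*)$ from above.
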